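# Causally interpretable meta-analysis with unknown sampling fractions: sharp identification and optimal inference under pooled exchangeability

Claude

*Autonomous unpublished manuscript*

**Summary.** We study meta-analyses in which the union of the populations underlying $m$ randomized trials is exchangeable with a target population given covariates, but the separate populations need not be, and each is sampled with an unknown fraction. We derive sharp bounds for potential outcome means in the target population. The bounds collapse to a point exactly when a vector field describing disagreement among the trials has zero divergence. We then determine the optimal order of the length of confidence intervals. Suppose each trial has $n$ participants, no trial supplies more than a fraction $1/D$ of the participants with any target covariate pattern, and $D\le n^2$. With known covariate distributions, the optimal worst-case length is of order $H+(n\sqrt D)^{-1/2}$, where $H$ measures heterogeneity beyond case mix. One interval attains this order without knowledge of $H$ and without smoothness assumptions. Thus, even when the trials agree exactly and their sampling fractions are known to within a factor of two, a meta-analysis of any size may be worth only about $\sqrt D$ trials.

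## 1. Introduction

Trials recruit from different centers, and patients reach those centers for reasons that are seldom fully recorded. It can therefore be easier to believe that the populations served by a collection of trials jointly resemble a target population, given covariates, than that each one does. For example, unmeasured frailty may determine which of a region's hospitals a patient attends without distinguishing that region from another.

Dahabreh et al. (2023), building on Dahabreh et al. (2020), developed identification results and doubly robust estimators for transporting inferences from several trials. Two features of their work motivate ours. Their Theorem 2 permits exchangeability to be assumed only for the pooled collection. Their Section 4 permits every trial to have its own unknown sampling fraction. The argument that these fractions are immaterial uses equality of the conditional outcome distributions across trials, which follows from trial-by-trial exchangeability but not from the pooled condition. Imposing the pooled condition on the sampled data would avoid the difficulty, but would make it an assumption about how many people each trial happened to recruit. Clark et al. (2023) noted that, under heterogeneity, the pooled estimand can be dominated by the largest trial, and proposed different estimands.

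Here, we ask what can be learned when pooled exchangeability holds in the underlying populations and the sampling fractions are unknown. We obtain the identified set and a necessary and sufficient condition for point identification, and show that reanalyzing subcollections of trials cannot replace the bounds. We then construct a confidence interval with finite-sample coverage and prove that its length has the optimal order.

## 2. Data, sampling fractions, and causal estimand

Trial $s\in\{1,\dots,m\}$, $m\ge2$, provides $n_s$ independent observations of covariates $X$, treatment $A$ from a finite set, and outcome $Y\in[0,1]$. An independent sample of size $n_0$ from the target population, labeled $S=0$, provides covariates only. Let $R=I(S\ne0)$ and let $Y^a$ be the potential outcome under treatment $a$. The estimand is $\mathrm E[Y^a\mid R=0]$.

Write $q_s$ for the covariate density in population $s$, and $\mathrm E_0$ for expectation under $q_0$. For $s\ge1$, define

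$$
\pi_s=\frac{n_s}{\sum_{t\ge1}n_t},\qquad \bar q=\sum_{s\ge1}\pi_sq_s,\qquad u_s=\frac{\pi_sq_s}{\bar q},\qquad g_s(x)=\mathrm E[Y\mid X=x,S=s,A=a],
$$

with $g_s=0$ where $q_s=0$, and put $\bar g=\sum_su_sg_s$. We use two random vectors in $\mathbb R^m$:

$$
U=\big(u_s(X)\big)_s,\qquad V=\big(u_s(X)\{g_s(X)-\bar g(X)\}\big)_s .
$$

The *membership score* $U$ lies in the probability simplex and gives the chance that a sampled participant with covariates $X$ belongs to each trial. The vector $V$ has coordinates summing to zero and records how the trials disagree at $X$.

Let $f_s$ be the sampling fraction of trial $s$. The share of population $s$ in the union of the trial populations is proportional to $\pi_sw_s^*$, where $w_s^*\propto1/f_s$ is unknown.

## 3. Identification

### 3.1 Identifiability conditions

*B1. Consistency:* $Y=Y^a$ whenever $A=a$.

*B2. Randomization in each trial:* for every $a$ and $s\geq 1$, $Y^a\perp\!\!\!\perp A\mid(X,S=s)$, and $e_a(x,s)=\Pr[A=a\mid X=x,S=s]$ is known and positive.

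*B3. Collective overlap:* $\bar q(x)>0$ whenever $q_0(x)>0$.

*B4. Pooled exchangeability:* $Y^a\perp\!\!\!\perp R\mid X$ in the underlying population, before sampling.

*B5. Comparable sampling fractions:* $\max_sf_s/\min_sf_s\le\Gamma$ for a specified $\Gamma\in(1,\infty)$.

By B5, we can scale $w^*$ to lie in $\mathcal W=[1,\Gamma]^m$. If $e_a$ does not depend on $s$, B1 through B4 imply all the hypotheses of Theorem 2 of Dahabreh et al. (2023), read at the population level.

### 3.2 Sharp bounds and point identification

For $w\in(0,\infty)^m$, define

$$
\Psi(w)=\mathrm E_0\left[\frac{\sum_sw_su_s(X)g_s(X)}{\langle w,U\rangle}\right]
=\Psi(\mathbf 1)+\mathrm E_0\left[\frac{\langle w,V\rangle}{\langle w,U\rangle}\right]. \tag{1}
$$

With common randomization probabilities, $\Psi(\mathbf 1)$ is the usual pooled functional $\psi(a)$, and $\Psi(w)$ is the value it would take if each $n_s$ were multiplied by $w_s$. Results about $\Psi$ therefore also describe how a pooled analysis depends on trial sizes, whether or not B4 holds.

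**Theorem 1 (Sharp bounds).** *Under B1 through B5, $\mathrm E[Y^a\mid R=0]=\Psi(w^*)$, and the identified set is $[\min_{\mathcal W}\Psi,\ \max_{\mathcal W}\Psi]$.*

The bounds coincide if the trials agree, meaning $V=0$. The exact requirement is weaker.

**Theorem 2 (Point identification).** *The following statements are equivalent:*

1. *The identified set is a single point.*
2. *$\Psi$ is constant on $(0,\infty)^m$.*
3. *For every continuously differentiable $\phi:\mathbb R^m\to\mathbb R$,*

$$
\mathrm E_0\langle\nabla\phi(U),V\rangle=0. \tag{2}
$$

*The condition $\mathrm E_0[V\mid U]=0$ is sufficient for (2). It is necessary if $m=2$ or if $U$ takes finitely many values. For every $m\ge3$, it is not necessary in general.*

Equation (2) says that the vector measure $\mathrm E_0[V;U\in du]$ has zero divergence in the sense of distributions. With two trials, sample sizes are irrelevant only if the trials agree on average within levels of the membership score. With three or more, disagreement can also circulate around the simplex without affecting the answer.

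For an example, let $m\ge3$ and let $X$ be uniform on the simplex in the target population. Take trials of equal size, with densities $mx_s$ relative to the target, and let

$$
g_s(x)=\tfrac12(1+x_{s+1}-x_{s-1}), \tag{3}
$$

with indices modulo $m$. Then $U=X$, and the trials disagree at almost every covariate value. Nevertheless, $\Psi(w)=1/2$ for every $w$.

### 3.3 Implications for analyses of subcollections

When every trial covers the target, (1) is defined for all nonzero $w\ge0$. A vector of zeros and ones corresponds to analyzing a subcollection of trials. Agreement among such analyses might seem to show that the relative sizes of the trials do not matter. It does not.

**Theorem 3 (Arbitrary dependence on trial sizes).** *Let $w^1,\dots,w^k$ be nonzero, nonnegative, pairwise nonproportional vectors, and let $y_1,\dots,y_k$ be real numbers. There are $\eta>0$ and an observed data law, with a binary outcome, finitely many covariate values, and every trial covering the target, such that $\Psi(w^j)=1/2+\eta y_j$ for all $j$.*

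Assign $y_j=-1$ to every nonzero vector of zeros and ones, assign $y_j=1$ to any nonconstant $w^*\in\mathcal W$, and let the control risk be $1/2$ everywhere. Every single trial and every subcollection then gives the same transported effect, $-\eta$, whereas the true effect is $+\eta$. The theorem concerns the pattern of the results, and $\eta$ may be small.

Appendix A contains the proofs of Theorems 1 through 3.

## 4. Estimation and inference

For simplicity, each trial now has the same even number $n$ of participants. Let $\bar{\mathrm E}$ denote expectation for a participant from a uniformly chosen trial, and put $\omega=q_0/\bar q$. For specified $K\ge2$ and $1\le D\le m$, assume:

(i) $e_a\ge1/K$ and $\omega\le K$.

(ii) $\max_su_s(x)\le1/D$ whenever $\omega(x)>0$.

We call $D$ the *depth of overlap*. It can be taken of order $m$ when the trials' covariate densities are comparable. It stays bounded when each covariate pattern is eligible for only a few trials. We measure heterogeneity beyond case mix (compare Vo et al., 2019) by

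$$
H^2=\mathrm E_0\sum_su_s(X)\{g_s(X)-\bar g(X)\}^2 .
$$

### 4.1 Proposed interval

Let $\tilde\omega,\tilde u,\tilde g$ be working versions of $\omega,u,\bar g$. They are treated as fixed and may have been fitted to independent data. Require that $0\le\tilde\omega\le K$, that $0\le\tilde g\le1$, and that $\tilde u$ lies in the simplex, with $\max_s\tilde u_s\le1/D$ wherever $\tilde\omega>0$. Our last assumption is a product bound:

(iii) $\delta_1\delta_2\le(nD)^{-1/2}$, where

$$
\delta_1^2=\bar{\mathrm E}\big[(\tilde\omega-\omega)^2+\tilde\omega^2\|\tilde u-u\|_1^2\big],\qquad
\delta_2^2=\bar{\mathrm E}\big[\{g_S(X)-\tilde g(X)\}^2\big].
$$

When the covariate distributions are known, (iii) holds for any $\tilde g$. When the trials agree, it is a product-rate condition of the usual doubly robust kind. In general $\delta_2$ includes between-trial heterogeneity, so substantial heterogeneity requires accurate covariate models.

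For each trial participant, let

$$
Z_i(w)=\frac{\tilde\omega(X_i)\,I(A_i=a)\{Y_i-\tilde g(X_i)\}}{e_a(X_i,S_i)\,\langle w,\tilde u(X_i)\rangle},
$$

and define

$$
\widehat\Psi(w)=\frac1{n_0}\sum_{i:R_i=0}\tilde g(X_i)+\frac1{mn}\sum_{i:R_i=1}w_{S_i}Z_i(w).
$$

At $w=\mathbf 1$, this has the form of the augmented estimator of Dahabreh et al. (2023). Estimating the bounds directly gives

$$
\mathcal I_1=\Big[\min_{\mathcal W}\widehat\Psi-C_0n^{-1/2},\ \max_{\mathcal W}\widehat\Psi+C_0n^{-1/2}\Big].
$$

Additional trials need not shorten the estimated range, because the extreme weights follow each trial's sampling error. To benefit from them, we measure disagreement that replicates within trials.

Split each trial into two fixed halves. Let $\bar Z_{sj}(w)$ be the average of $Z_i(w)$ in half $j$ of trial $s$, and put

$$
B_s(w)=\frac1n\sum_{i:R_i=1}\tilde u_s(X_i)Z_i(w),\qquad d_{sj}(w)=\sqrt n\,\{\bar Z_{sj}(w)-B_s(w)\}.
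$$

Thus $d_{sj}$ compares half of trial $s$ with the whole collection, standardized to the case mix of that trial. Define

$$
F(x,y)=\int_0^1\frac{\sin(tx)\sin(ty)}{t^2}\,dt,\qquad T(w)=\frac1m\sum_sF\{d_{s1}(w),d_{s2}(w)\}.
$$

The function $F$ behaves like $xy$ near the origin but is globally Lipschitz. Finally, set

$$
\Lambda=D^{-1/2}+\max\Big\{0,\max_{\mathcal W}T(w)\Big\},\qquad
\mathcal I_2=\Big[\widehat\Psi(\mathbf 1)\pm C_0n^{-1/2}\big(\Lambda+\sqrt\Lambda\big)\Big].
$$

The proposed interval is $\mathcal I=\mathcal I_1\cap\mathcal I_2$.

**Theorem 4 (Coverage and length).** *Let $0<\alpha<1/2$, $D\le n^2$, and $n_0\ge n\sqrt D$. There are constants $C_0$ and $C$, depending only on $(K,\Gamma,\alpha)$, such that under B1 through B5 and (i) through (iii), $\mathcal I$ contains $\mathrm E[Y^a\mid R=0]$ with probability at least $1-\alpha$, and*

$$
\mathrm E|\mathcal I|\le\min\Big\{\Delta+\frac C{\sqrt n},\ \ C\Big(H+\frac1{(n\sqrt D)^{1/2}}\Big)\Big\},
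$$

*where $\Delta$ is the width of the identified set.*

Appendix B contains the proof. The result does not restrict the dimension of $X$ or the smoothness of the $g_s$. If $q_0$ is known, the target average can be replaced by $\mathrm E_0\tilde g$ and the condition on $n_0$ dropped.

### 4.2 Optimality

**Theorem 5 (Lower bound).** *Let $0<\alpha<1/2$. There is $c>0$, depending only on $(\Gamma,\alpha)$, with the following property. For all $n$, $m\ge2$, and $1\le D\le m$, there are known covariate distributions that satisfy (i) and (ii) under 1:1 randomization, such that every interval with coverage at least $1-\alpha$ for all binary outcome laws and sampling fractions satisfying B1 through B5 has*

1. *expected length at least $c(n\sqrt D)^{-1/2}$ when all $g_s\equiv1/2$; and*
2. *for each $h\le1/2$, expected length at least $ch$ at some law with $H\le h$.*

Appendix C contains the proof. For known covariate distributions and $D\le n^2$, Theorems 4 and 5 show that the best worst-case expected length over laws satisfying (i), (ii), and $H\le h$ has order

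$$
h+(n\sqrt D)^{-1/2}.
$$

The same interval attains this order for every $h\le 1/2$. For trials that agree exactly, the comparison is as follows, up to constants.

| Sampling fractions | Overlap | Optimal length | Equivalent number of trials |
|---|---|---|---|
| Known | Collective | $(mn)^{-1/2}$ | $m$ |
| Known within $\Gamma$ | Comparable case mix | $(n\sqrt m)^{-1/2}$ | $\sqrt m$ |
| Known within $\Gamma$ | Depth $D$ | $(n\sqrt D)^{-1/2}$ | $\sqrt D$ |
| Known within $\Gamma$ | Bounded depth | $n^{-1/2}$ | $1$ |

A preliminary test of agreement cannot recover the first row. The proof of Theorem 5 shows that any such test has power close to its level at some law where the pooled estimator's bias is of order $\sqrt m/D^{1/4}$ standard errors.

## 5. Discussion

When the sampling fractions are known, trials that collectively cover the target can be combined at their total sample size. Under pooled exchangeability with unknown fractions, the guaranteed precision depends on how many trials can be compared at the same covariate values.

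Unknown sampling fractions are harmless for the non-participant mean with one trial (Dahabreh et al., 2021). They are also harmless under trial-by-trial exchangeability, the setting of the efficiency theory of Dahabreh et al. (2023) and Su et al. (2024). Bounds obtained by varying an unknown sampling rate are familiar from case-control studies (Jun and Lee, 2024), and Theorem 1 applies that idea. The field in example (3) is the rock–paper–scissors replicator field (Hofbauer and Sigmund, 1998). To our knowledge, the characterization in Theorem 2 and the rate in Theorems 4 and 5 are new.

The closest inferential work is that of Vilfort (2026), who protects intervals against a class of weighting schemes by using an upper confidence bound on the heterogeneity of group-level effects. Without covariates, our problem is of this kind, and the factor $m^{-1/4}$ is the one familiar from honest confidence balls (Li, 1989). With continuous covariates and unrestricted regressions, there is no useful upper confidence bound for $H$, because rapidly oscillating differences between trials are undetectable. Our interval adapts to $H$ without estimating it. It bounds disagreement only along the functions $1/\langle w,u(\cdot)\rangle$ through which sampling fractions act, and the size of that class produces the factor $D^{-1/4}$.

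Several tools are borrowed. The kernel $F$ uses a Fourier positivity argument of the kind in Buja et al. (1994). The lower bound uses the second-moment method (Ingster and Suslina, 2003) with a rank-one alternative, as in spiked matrix detection (Onatski, Moreira, and Hallin, 2013).

Our results have limitations. The constants in Theorem 4 are conservative, and we have not studied their numerical calibration. The optimizations over $\mathcal W$ are nonconvex, and we do not claim an efficient algorithm for large $m$. Optimality is in the worst case over designs of a given depth, so particular designs or smoothness assumptions may permit shorter intervals. We also do not know whether $H$ can be replaced by $\Delta$ in the second bound of Theorem 4.

## Appendix A. Proofs of the identification results

**Theorem 1.** By Bayes' rule, the population probability of $S=s$ given $X$ and $R=1$ is $w_s^*u_s(X)/\langle w^*,U\rangle$. By B1 and B2, $\mathrm E[Y^a\mid X,S=s]=g_s(X)$. Conditions B3 and B4 then give $\mathrm E[Y^a\mid R=0]=\Psi(w^*)$.

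Conversely, fix an observed data law and any $w\in\mathcal W$. Give the trial populations shares proportional to $\pi_sw_s$. In population $s$, draw the potential outcomes independently given $X$ from the observed arm-specific laws, and assign treatment independently of them given $X$. In the target, draw an auxiliary label with probabilities $w_su_s(X)/\langle w,U\rangle$, and then draw potential outcomes as in the trial with that label.

This construction satisfies B1 through B5, reproduces the observed law, and has target mean $\Psi(w)$. Since $\Psi$ is continuous, its image on $\mathcal W$ is the stated interval. ∎

**Theorem 2.** Assume statement 1 and fix $z\in\mathbb R^m$. For small $|t|$, a positive multiple of $\mathbf 1+tz$ belongs to $\mathcal W$. The function $\Psi$ is invariant to scaling, $\langle\mathbf 1,U\rangle=1$, and $\langle\mathbf 1,V\rangle=0$. Hence (1) gives the uniformly convergent expansion

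$$
0=\Psi(\mathbf 1+tz)-\Psi(\mathbf 1)=\sum_{k\ge1}(-1)^{k-1}t^k\,\mathrm E_0\big[\langle z,U\rangle^{k-1}\langle z,V\rangle\big].
$$

Every coefficient vanishes, so (2) holds for $\phi(u)=\langle z,u\rangle^k$. By polarization, these functions and the constants span all polynomials. Polynomials are dense in $C^1([0,1]^m)$ and $V$ is bounded, so statement 3 follows.

Given statement 3, choose $\phi$ equal to $\log\langle w,\cdot\rangle$ near the simplex. Equation (1) gives statement 2, which implies statement 1.

Sufficiency of $\mathrm E_0[V\mid U]=0$ follows by conditioning. If $m=2$, (2) gives $\mathrm E_0[b(U_1)V_1]=0$ for every continuous $b$. Since $U_2=1-U_1$ and $V_2=-V_1$, necessity follows. If $U$ takes finitely many values, $\nabla\phi$ can be prescribed separately at each, which again gives necessity.

In example (3), $\bar g=1/2$ and $V_s(x)=x_s(x_{s+1}-x_{s-1})/2$. Both $\sum_sV_s$ and $\sum_s\partial_sV_s$ vanish identically on $\mathbb R^m$. Thus $V$ is tangent to the hyperplane containing the simplex and has zero divergence within it. It is also tangent to each face, because $V_s=0$ when $x_s=0$. The divergence theorem gives (2), although $\mathrm E_0[V\mid U]=V\ne0$ almost surely. ∎

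**Theorem 3.** Consider the vectors $(\langle w^j,v\rangle/\langle w^j,u\rangle)_{j\le k}$, with $u$ in the open simplex and $v\in\mathbb R^m$. We claim that they span $\mathbb R^k$. If $b$ is orthogonal to all of them, then

$$
\sum_j\frac{b_jw^j}{\langle w^j,u\rangle}=0 .
$$

By homogeneity this holds on the positive orthant, and hence identically as a rational function of $u$. The hyperplanes $\langle w^j,u\rangle=0$ are distinct. Approaching a point that lies only on the $j$th shows that $b_j=0$, which proves the claim.

We can therefore write $y_j=L^{-1}\sum_{l=1}^L\langle w^j,v^l\rangle/\langle w^j,u^l\rangle$ for all $j$. Let the target be uniform on $\{1,\dots,L\}$. Take trials of equal size with $q_s(l)=u_s^l/L$, placing their remaining mass at $0$. Set $g_s(0)=1/2$ and $g_s(l)=1/2+\eta v_s^l/u_s^l$, with $\eta>0$ small enough that these are probabilities. Substitution in (1) gives the result. ∎

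## Appendix B. Proof of Theorem 4

Constants $c,C>0$ depend only on $(K,\Gamma,\alpha)$. Suprema in $w$ are over $\mathcal W$, and the symbols $\varepsilon$ denote independent uniform signs. Put $\ell(x)=\min(x^2,|x|)$ and $\tau=\sqrt nH$. We repeatedly use $D\le m$ and $1/n\le D^{-1/2}$.

We need two standard inequalities. For independent processes $f_i$, symmetrization gives

$$
\mathrm E\sup_t\sum_i\{f_i(t)-\mathrm Ef_i(t)\}\le2\,\mathrm E\sup_t\sum_i\varepsilon_if_i(t).
$$

For fixed functions on a countable set satisfying $|f_i(t)-f_i(t')|\le\|\varphi_i(t)-\varphi_i(t')\|_2$, the contraction inequality of Maurer (2016) gives

$$
\mathrm E\sup_t\sum_i\varepsilon_if_i(t)\le\sqrt2\,\mathrm E\sup_t\sum_{i,k}\varepsilon_{ik}\varphi_{ik}(t).
$$

We apply the latter conditionally on the data. All our processes are continuous, so countable dense index sets suffice.

**Step 1: means.** Because $\langle w,\tilde u(X_i)\rangle Z_i(w)=Z_i(\mathbf 1)$,

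$$
\widehat\Psi(w)-\widehat\Psi(\mathbf 1)=\frac1{2m\sqrt n}\sum_{s,j}w_sd_{sj}(w). \tag{4}
$$

Write $r=g_S(X)-\tilde g(X)$, $h_w=1/\langle w,u\rangle$, and $\tilde h_w=1/\langle w,\tilde u\rangle$. Both $h_w$ and $\tilde h_w$ lie in $[1/\Gamma,1]$. We have

$$
\mathrm E\widehat\Psi(w)=\mathrm E_0\tilde g+\bar{\mathrm E}[w_S\tilde\omega\tilde h_wr],\qquad
\Psi(w)=\mathrm E_0\tilde g+\bar{\mathrm E}[w_S\omega h_wr].
$$

Moreover, $|\tilde\omega\tilde h_w-\omega h_w|\le|\tilde\omega-\omega|+\Gamma\tilde\omega\|\tilde u-u\|_1$ and $|Z_i(w)|\le K^2$. By Cauchy–Schwarz, (iii), and the assumption on $n_0$,

$$
\sup_w|\mathrm E\widehat\Psi(w)-\Psi(w)|\le\frac C{\sqrt{nD}},\qquad
\operatorname{Var}\widehat\Psi(\mathbf 1)\le\frac C{n\sqrt D}. \tag{5}
$$

Define

$$
\nu_s(w)=\mathrm Ed_{sj}(w)=m\sqrt n\,\bar{\mathrm E}\big[\tilde\omega\tilde h_w\{I(S=s)-\tilde u_s\}r\big],
$$

$$
\nu_s^\circ(w)=m\sqrt n\,\bar{\mathrm E}\big[\omega\tilde h_w\{I(S=s)-u_s\}r\big]=m\sqrt n\,\mathrm E_0[\tilde h_wV_s].
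$$

Uniformly in $w$,

$$
\frac1m\sum_s|\nu_s-\nu_s^\circ|\le\sqrt n\,\bar{\mathrm E}\big[(2|\tilde\omega-\omega|+\tilde\omega\|\tilde u-u\|_1)|r|\big]\le\frac3{\sqrt D}. \tag{6}
$$

Also, $\nu_s^\circ=\sqrt n\,\mathrm E[\omega\tilde h_w(g_s-\bar g)\mid S=s]$, so Jensen's inequality gives $m^{-1}\sum_s(\nu_s^\circ)^2\le K\tau^2$. Since $\ell$ is 2-Lipschitz,

$$
L(w):=\frac1m\sum_s\ell\{\nu_s(w)\}\le C\{\ell(\tau)+D^{-1/2}\}. \tag{7}
$$

Finally, $|m^{-1}\sum_s\varepsilon_s\nu_s^\circ(w)|\le\sqrt n\,\mathrm E_0|\langle\varepsilon,V\rangle|$ for every $w$, and (ii) gives $\mathrm E_0\|V\|_2^2\le H^2/D$. With (6), this yields

$$
\mathrm E\sup_w\frac1m\sum_s\varepsilon_s\nu_s(w)\le\frac{\tau+3}{\sqrt D}. \tag{8}
$$

**Step 2: uniform fluctuations.** Decompose $d_{sj}=\nu_s+\xi_{sj}-\zeta_s$, where

$$
\xi_{sj}=\sqrt n(\bar Z_{sj}-\mathrm E\bar Z_{sj}),\qquad\zeta_s=\sqrt n(B_s-\mathrm EB_s).
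$$

The processes $\xi_{sj}$ are independent and centered, with variances at most $2K^4$. We claim that

$$
\mathrm E\sup_w\frac1m\sum_s|\zeta_s(w)|\le\frac C{\sqrt D},\qquad
\mathrm E\sup_w\frac1m\sum_{s,j}\varepsilon_{sj}\xi_{sj}(w)\le\frac C{\sqrt D}. \tag{9}
$$

The first supremum equals

$$
\sup_{w,\ z\in[-1,1]^m}\frac1{m\sqrt n}\sum_i\{f_i(w,z)-\mathrm Ef_i(w,z)\},\qquad f_i(w,z)=\langle z,\tilde u(X_i)\rangle Z_i(w).
$$

Put $v_i=\tilde u(X_i)I\{\tilde\omega(X_i)>0\}$, so that $\|v_i\|_2^2\le1/D$. Each $f_i$ is a $C$-Lipschitz function of $(\langle w,v_i\rangle,\langle z,v_i\rangle)$, and $\|w\|_2,\|z\|_2\le\Gamma\sqrt m$. Symmetrization and contraction bound the expectation by

$$
\frac C{m\sqrt n}\sqrt m\ \mathrm E\Big\|\sum_i\varepsilon_iv_i\Big\|_2\le\frac C{m\sqrt n}\sqrt m\sqrt{\frac{mn}D}=\frac C{\sqrt D}.
$$

For the second bound in (9), condition on the $\varepsilon_{sj}$ and repeat the argument with $f_i=2\varepsilon_{sj}Z_i(w)$ for participants in half $j$ of trial $s$.

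**Step 3: the interval $\mathcal I_1$.** For fixed $w$, $\mathrm E|\xi_{sj}(w)|\le C$. Symmetrization over $(s,j)$, contraction for the absolute value, and (9) therefore give $\mathrm E\sup_wm^{-1}\sum_{s,j}|\xi_{sj}(w)|\le C$. Combining this with (4), (5), and (9),

$$
\mathrm E\sup_w|\widehat\Psi(w)-\Psi(w)|\le Cn^{-1/2}.
$$

For sufficiently large $C_0$, Markov's inequality shows that $\mathcal I_1$ covers $\Psi(w^*)$ with probability at least $1-\alpha/2$. Its expected length is at most $\Delta+Cn^{-1/2}$.

**Step 4: the kernel.** With $\operatorname{Si}(x)=\int_0^x\sin(t)/t\,dt$,

$$
\partial_xF(x,y)=\tfrac12\{\operatorname{Si}(y+x)+\operatorname{Si}(y-x)\}.
$$

The sine integral is bounded and $F$ is symmetric, so $F$ is Lipschitz. Define

$$
T^\circ(w)=\frac1m\sum_sF(\nu_s+\xi_{s1},\nu_s+\xi_{s2}).
$$

By (9), the Lipschitz property, and independence across trials,

$$
\mathrm E\sup_w|T-T^\circ|\le CD^{-1/2},\qquad\operatorname{Var}T^\circ(w)\le C/m. \tag{10}
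$$

Because $\xi_{s1}$ and $\xi_{s2}$ are independent and identically distributed,

$$
\mathrm EF(\nu_s+\xi_{s1},\nu_s+\xi_{s2})=\int_0^1\frac{[\mathrm E\sin\{t(\nu_s+\xi_{s1})\}]^2}{t^2}\,dt .
$$

The variable $\xi_{s1}$ is a sum of $n/2$ independent centered terms, each bounded by $Cn^{-1/2}$. By Taylor's theorem, each term's characteristic function differs from that of a centered normal variable with the same variance by at most $Ct^3n^{-3/2}$. Writing $\sigma_s^2=\operatorname{Var}\xi_{s1}\le2K^4$, we obtain

$$
\mathrm E\sin\{t(\nu_s+\xi_{s1})\}=e^{-\sigma_s^2t^2/2}\sin(t\nu_s)+O(t^3n^{-1/2}),\qquad0\le t\le1 .
$$

The integral $\int_0^1\sin^2(t\nu)t^{-2}dt=|\nu|\int_0^{|\nu|}\sin^2(t)t^{-2}dt$ lies between two positive constant multiples of $\ell(\nu)$. Consequently, for every $w$,

$$
cL(w)-C/n\le\mathrm ET^\circ(w)\le CL(w)+C/n. \tag{11}
$$

**Step 5: coverage of $\mathcal I_2$.** By (10), (11), and Markov's inequality, with probability at least $1-\alpha/4$,

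$$
T(w^*)\ge cL(w^*)-CD^{-1/2}.
$$

On this event, $L(w^*)\le C\Lambda$. Taking expectations in (4) and using $|x|\le\ell(x)+\sqrt{\ell(x)}$ gives

$$
|\mathrm E\widehat\Psi(w^*)-\mathrm E\widehat\Psi(\mathbf 1)|\le\frac\Gamma{\sqrt n}\Big\{L(w^*)+\sqrt{L(w^*)}\Big\},
$$

which on the same event is at most $Cn^{-1/2}(\Lambda+\sqrt\Lambda)$.

Since $\Lambda\ge D^{-1/2}$, (5) and Chebyshev's inequality give, with probability at least $1-\alpha/4$,

$$
|\widehat\Psi(\mathbf 1)-\mathrm E\widehat\Psi(\mathbf 1)|+|\mathrm E\widehat\Psi(w^*)-\Psi(w^*)|\le C\sqrt{\Lambda/n}.
$$

Thus, for sufficiently large $C_0$, $\mathcal I_2$ covers $\Psi(w^*)$ with probability at least $1-\alpha/2$. With Step 3, this proves the coverage claim.

**Step 6: length of $\mathcal I_2$.** Symmetrization over trials and contraction for $F$ give

$$
\mathrm E\sup_wT^\circ\le\sup_w\mathrm ET^\circ+C\,\mathrm E\sup_w\frac1m\sum_{s,j}\varepsilon_{sj}\{\nu_s(w)+\xi_{sj}(w)\}.
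$$

Furthermore, $\max(0,\sup_wT^\circ)\le\sup_wT^\circ+|T^\circ(\mathbf 1)-\mathrm ET^\circ(\mathbf 1)|$, because $\mathrm ET^\circ(\mathbf 1)\ge0$. Equations (7) through (11) now yield

$$
\mathrm E\Lambda\le C\{\ell(\tau)+(1+\tau)D^{-1/2}\}\le C\{\ell(\tau)+D^{-1/2}\},
$$

where the last step follows by considering $\tau\le1$ and $\tau>1$ separately. Both $\ell(\tau)$ and $\sqrt{\ell(\tau)}$ are at most $\tau$. Jensen's inequality therefore gives

$$
\mathrm E|\mathcal I_2|\le Cn^{-1/2}(\tau+D^{-1/4})=C\{H+(n\sqrt D)^{-1/2}\}.\qquad∎
$$

## Appendix C. Proof of Theorem 5

Put $\gamma=(\Gamma-1)/(\Gamma+1)$, so that weights in $[1-\gamma,1+\gamma]$ satisfy B5. Let $k$ be the smallest even integer with $k\ge D/2$. Then $k\le5D/2$.

Under the null law $P_0$, all outcomes are Bernoulli$(1/2)$. The alternatives change only arm $a$, by an amount $\theta\le1/2$. A *paired sign vector* is formed from independent pairs, each equal to $(1,-1)$ or $(-1,1)$ with equal probability.

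**Case 1: $m\ge4k$.** Let $G$ be the largest even integer with $2Gk\le m$. Then $G\ge2$ and $m\le4Gk$. Let the target be uniform on a $G\times G$ grid. Assign $k$ trials to each row and $k$ trials to each column, each with covariates uniform on its row or column. Place any remaining trials at a covariate value outside the grid. On the grid, $\omega=m/(2Gk)\le2$ and $u_s\le1/(2k)\le1/D$, so (i) and (ii) hold.

Draw a paired sign vector $b$ indexed by the row trials, with pairs formed within rows. Independently, draw a paired sign vector $z$ indexed by the columns. For a row trial, set

$$
g_s(i,j)=\tfrac12+\theta b_sz_j,
$$

and leave all other trials unchanged. Then $\bar g=1/2$, $\Psi(\mathbf 1)=1/2$, and $H\le\theta$.

Give row trial $s$ weight $1+\gamma b_s$, each trial of column $j$ weight $1-\gamma z_j$, and all remaining trials weight 1. Since $b$ sums to zero within every row and $z$ sums to zero,

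$$
\Psi(w)-\frac12=\frac1G\sum_j\frac{\gamma\theta z_j}{2-\gamma z_j}=\frac{\gamma^2\theta}{4-\gamma^2}. \tag{12}
$$

Let $P_1$ be the mixture of the data laws over $(b,z)$. For two independent draws $(b,z)$ and $(b',z')$, the product of the likelihood ratios for one participant in row trial $s$ has null expectation $1+2\theta^2b_sb_s'\langle z,z'\rangle/G$. Hence

$$
1+\chi^2(P_1\|P_0)\le\mathrm E\exp\{2n\theta^2\langle b,b'\rangle\langle z,z'\rangle/G\}
=\mathrm E\exp(8n\theta^2M_1M_2/G),
$$

where $M_1$ and $M_2$ are independent sums of $p_1=Gk/2$ and $p_2=G/2$ uniform signs. The sub-Gaussian bound for such sums gives

$$
\mathrm Ee^{\lambda M_1M_2}\le\mathrm Ee^{\lambda^2p_1M_2^2/2}\le(1-\lambda^2p_1p_2)^{-1/2}
$$

whenever $\lambda^2p_1p_2<1$. Therefore, if $16n^2\theta^4k<1$,

$$
1+\chi^2(P_1\|P_0)\le(1-16n^2\theta^4k)^{-1/2}. \tag{13}
$$

**Case 2: $m<4k\le10D$.** Let $X$ be constant, so that $\omega=1$ and $u_s=1/m\le1/D$. Draw a paired sign vector $b$ over the trials, assigning zero to the unpaired trial if $m$ is odd. Set $g_s=1/2+\theta b_s$ and $w_s=1+\gamma b_s$. Again $\Psi(\mathbf 1)=1/2$ and $H\le\theta$. For the corresponding mixture $P_1$, the same calculations give

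$$
\Psi(w)-\frac12=\frac{2\lfloor m/2\rfloor}m\,\gamma\theta,\qquad
1+\chi^2(P_1\|P_0)\le\mathrm Ee^{2n\theta^2\langle b,b'\rangle}\le e^{4n^2\theta^4m}. \tag{14}
$$

**Conclusion.** By (12), (14), and Theorem 1, each alternative observed law is compatible with both target means $1/2$ and $1/2+\kappa\theta$. Here $\kappa\ge\gamma^2/4$ does not depend on the signs. A valid interval must therefore contain both values with probability at least $1-2\alpha$ under each alternative. Taking $\theta=h$ proves statement 2.

Now take $\theta=c_1(n\sqrt D)^{-1/2}$. By (13) and (14), a sufficiently small $c_1$, depending only on $\alpha$, makes the total variation distance between $P_1$ and $P_0$ at most $(1-2\alpha)/2$. Under $P_0$, the interval then contains both values with probability at least $(1-2\alpha)/2$. Its expected length is at least $(1-2\alpha)\kappa\theta/2$, which proves statement 1. ∎
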